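# Distributed Optimisation With Delay Jitter: Exponential Traps, the Safe Gain and an Optimal Averaging Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies averaging and optimization over a fixed directed graph whose links have unknown, time-varying delays of at most $\tau$, with no time stamps on messages. Ojha and Rajawat [1] use a co-operative control law with a single gain $\kappa$ for this purpose. We determine how that gain must be chosen. On a network with mixing time $T$ the law settles in time $(T/\kappa)e^{O(1+\kappa^2\tau^2T)}$, regardless of the number of agents, and this is sharp for $\kappa\tau\le2$. On a directed ring of $N$ agents, one step of jitter makes the settling time exponential in $N$, and the best gain gives $\Theta(\tau N^3)$. We then add one state variable and obtain settling time $O(\tau H)$ on every network, where $H\le2T$ is a condition number of the Laplacian, of order $N$ on the ring. Whenever $H\ge2$, this is optimal up to a constant among linear time-invariant laws with identical agents. The new law yields a version of FROST that converges linearly to the exact optimum under arbitrary bounded delays.

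## I. Introduction

In a broadcast network an agent can weight what it hears, but it does not know who hears it. The weight matrix is therefore only row-stochastic. The FROST algorithm [2] attains linear convergence in this setting when messages are not delayed. To tolerate delays, Ojha and Rajawat [1] track the average gradient with a delayed consensus law taken from [3]. They let this law settle between the edges of a synchronized square wave, and they propose to choose its gain from the expected delay.

The law is known to converge for all bounded delays [4], [5]. The cost of an algorithm built on it, however, is its settling time, and the general bounds on that time are exponential in the number of agents. This leaves three questions. Can varying delays really be that harmful on a fixed graph? Which gain is safe? Is there a law whose speed is unaffected by the variation?

In this paper we answer all three.

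1. We prove a bound on the settling time that depends on the network only through its mixing time $T$, and a matching lower bound. The largest gain that is safe for all such networks has order $1/(\tau\sqrt T)$, so it cannot be chosen from the delays alone (Theorems 1 and 2).
2. No coordination between links is needed for a slowdown. Independent stationary delays with values in $\{0,1\}$ can keep a ring in disagreement for time $e^{c\sqrt N}$ (Theorem 3).
3. A law with one more state variable removes the slowdown. Its settling time is optimal among linear laws, network by network (Theorem 4). It gives an exact, linearly convergent optimization algorithm with no square wave and no time stamps (Theorem 5).

Sections II and III fix notation and terminology. Section IV formulates the problem and reviews earlier work. Section V develops the algorithm, and Section VI contains the analysis. Section VII compares the results on a ring, and Section VIII concludes.

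## II. Notation

Vectors and matrices are written in boldface. Time $t$ is an integer, and $\dot{\mathbf x}(t)=\mathbf x(t+1)-\mathbf x(t)$. For a collection $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ of scalars or Euclidean vectors, let
$$\|\mathbf x\|_\infty=\max_i\|\mathbf x_i\|,\qquad \operatorname{osc}\mathbf x=\max_{i,j}\|\mathbf x_i-\mathbf x_j\|.$$
Matrices of order $N$ act on the agent index. A bound $\operatorname{osc}\mathbf{Px}\le\lambda\operatorname{osc}\mathbf x$ for scalars extends to vectors by projecting on lines. For row-stochastic $\mathbf P$, the best $\lambda$ is one minus the smallest *overlap* $\sum_k\min(p_{ik},p_{jk})$ of two rows.

The letters $c,C$ denote positive absolute constants that may change between occurrences. "Large" means larger than an absolute constant.

## III. Terminology for a Distributed Network

There are $N\ge2$ agents and a row-stochastic matrix $\mathbf A=(a_{ij})$, with $a_{ij}>0$ when $i$ hears $j$. The graph is strongly connected. The Laplacian is $\mathbf L=\mathbf I-\mathbf A$, and $\mathbf u$ is the positive row vector with $\mathbf{uA}=\mathbf u$ and $\sum_iu_i=1$.

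The *mixing time* $T$ is the least positive integer such that $\operatorname{osc}(e^{-T\mathbf L}\mathbf x)\le\frac12\operatorname{osc}\mathbf x$ for all $\mathbf x$. The *condition number* of the network is
$$H=\max_{\operatorname{osc}\mathbf x>0}\frac{\operatorname{osc}\mathbf x}{\operatorname{osc}\mathbf{Lx}}\ \ge\ \frac12 .$$
This is the quantity used by Seneta [12] in the perturbation theory of Markov chains.

Two networks serve as examples.

- In the *ring*, agent $i$ hears only agent $i+1$ modulo $N$. The entries of $\mathbf{Lx}$ sum to zero, so $H\le N/2$. A tent-shaped $\mathbf x$ gives $H\ge cN$.
- The *flower* of order $\ell$ consists of $\ell$ directed cycles, of lengths $\ell+1,\dots,2\ell$, that share only one agent, the hub. The hub gives weight $1/\ell$ to each in-neighbour. A tent on one cycle gives $H\ge c\ell$.

## IV. Problem Formulation

Agent $i$ holds a function $f_i$, and the agents wish to find the solution $\mathbf x^*$ of
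$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x)=\frac1N\sum_{i=1}^Nf_i(\mathbf x).\tag{P1}$$

**A1.** When the agents broadcast a signal $\mathbf x$, agent $i$ observes
$$\mathcal D_i[\mathbf x](t)=\sum_ja_{ij}\mathbf x_j(t-\tau_{ij}(t)).$$
The *delay pattern* $\tau_{ij}(t)\in\{0,\dots,\tau\}$ is arbitrary and unknown, and $\tau\ge1$.

**A2.** Each $\nabla f_i$ is $l$-Lipschitz, and $F$ is $\sigma$-strongly convex.

**A3.** The agents know $\tau$ and a bound $\bar H\ge H$. For (P1) they also know $N$, their own indices, $l$, and a bound $0<\nu\le\min_iu_i$.

Between changes of its input, the tracker of [1] follows the *first-order law*
$$\dot x_i(t)=\kappa\big(\mathcal D_i[\mathbf x](t)-x_i(t)\big),\qquad0<\kappa\le1.\tag{1}$$
The equations in [1] use one delay $\tau(t)$ for all links. Assumption A1 allows each link its own delay, and our lower bounds for (1) use this freedom.

The agents start *at rest* if $\mathbf x(t)=\mathbf x(0)$ for $t\le0$. The *settling time* of a law is its accumulated disagreement
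$$S=\sup\ \frac{1}{\operatorname{osc}\mathbf x(0)}\sum_{t\ge0}\operatorname{osc}\mathbf x(t),\tag{2}$$
with the supremum over all delay patterns and all nonconstant starts at rest.

More generally, a *linear law* has a row vector $\mathbf s_i$ of any length as its state:
$$\mathbf s_i(t+1)=\mathbf s_i(t)\mathbf P_0+\mathcal D_i[\mathbf s](t)\mathbf P_1,\qquad x_i=\mathbf s_i\mathbf c.\tag{3}$$
The coefficients are common to all agents and may depend on $\mathbf A$ and $\tau$. We require a row vector $\mathbf w$ with $\mathbf w(\mathbf P_0+\mathbf P_1)=\mathbf w$ and $\mathbf{wc}=1$. A start at rest is then $\mathbf s_i(t)=x_i(0)\mathbf w$ for $t\le0$. We also require $\mathbf s_i-\mathbf s_j\to0$ for every initial condition and delay pattern. This class allows negative coefficients, momentum and arbitrarily long messages.

The classical analyses [4], [5] of (1) multiply weights along paths, which leads to bounds exponential in $N$. The exponentially slow examples of [6] use a changing graph. Tsianos and Rabbat [7] give polynomial slowdown bounds for constant delays and prove convergence for random ones. We know of no earlier sharp bound for time-varying delays on a general fixed directed graph.

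For (P1), Even, Hendrikx and Massoulié [8] obtain explicit rates on undirected graphs by scheduling updates so that every delay equals its upper bound. Tian, Sun and Scutari [9] obtain linear convergence on directed graphs, using column-stochastic as well as row-stochastic weights. Liang, Song and Yuan [10] treat time-varying row-stochastic graphs, with a contraction constant that can be exponentially small.

With time stamps and a shared clock, buffering makes all delays constant. We seek an algorithm that works without them.

**F1.** Each agent applies the same update at every step and never learns the age of a message.

**F2.** The convergence time is linear in $\tau$ and in the condition number of the network, for every delay pattern.

## V. Algorithm Development

### A. Averaging Without Delays

Without delays, (1) reads $\mathbf x(t+1)=(\mathbf I-\kappa\mathbf L)\mathbf x(t)$. If $\kappa<1$ and $\mathbf x(0)=\mathbf{Lv}$, then $\sum_t\mathbf x(t)$ equals $\mathbf v/\kappa$ up to a constant vector. Hence
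$$S\ge H/\kappa.\tag{4}$$
A small gain is therefore costly.

### B. Averaging With Delays

Unrolling (1) gives a walk that runs backwards in time from $(i_0,t_0)=(i,t)$. Let $(i_n)$ be a Markov chain with matrix $\mathbf A$. Independently, let $W_n\in\{1,2,\dots\}$ be i.i.d. geometric variables with mean $1/\kappa$. The walk occupies agent $i_n$ at times $t_n,t_n-1,\dots,t_n-W_n+1$, and
$$t_{n+1}=t_n-W_n-D_n,\qquad D_n=\tau_{i_ni_{n+1}}(t_n-W_n).\tag{5}$$
The pattern is extended to negative times in any way. The walk *ends* at the first occupied position $(j,s)$ with $s\le0$. Then $s\ge-\tau$, and
$$x_i(t)=\mathbb E\,x_j(s).\tag{6}$$

Delays change only the timing of the walk. On a directed graph, however, random timing may be what brings two walks together. Periodic delays can hold back a walk that is ahead of schedule and hurry one that is behind. Two walks can then stay locked to opposite phases, much as an oscillator locks to an injected signal [13]. The remedy is to make the walk pause occasionally for a time too long to be corrected.

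### C. Proposed Algorithm

Set
$$\delta=\frac1{1+5\bar H},\qquad\Lambda=\frac{\tau+1}{\delta},\qquad\beta=\frac1{200\Lambda}.$$

*Broadcast Filter:* An agent with a private signal $\mathbf x_i$ broadcasts only $\hat{\mathbf x}_i$, where
$$\hat{\mathbf x}_i(t+1)=\delta\mathbf x_i(t)+(1-\delta)\mathcal D_i[\hat{\mathbf x}](t).\tag{7a}$$
This is a contraction in the maximum norm, a classical source of tolerance to delays [14]. For constant $\mathbf x$ it converges to $\mathbf{Gx}$, where
$$\mathbf G=\delta(\mathbf I-(1-\delta)\mathbf A)^{-1}.$$
The matrix $\mathbf G$ is row-stochastic and $\mathbf{uG}=\mathbf u$. It describes the chain stopped at a geometric time, a device used in the study of mixing by Peres and Sousi [15].

*Averaging:* The *second-order law* consists of (7a) and
$$\dot{\mathbf x}_i=\beta(\hat{\mathbf x}_i-\mathbf x_i).\tag{7b}$$

*Gradient Tracking and Descent:* Given an input $\mathbf q_i(t)$ and a step size $\alpha$, agent $i$ passes two signals $\mathbf x_i,\mathbf z_i$ through (7a) and sets
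$$\mathbf r_i=\hat{\mathbf z}_i-\mathbf z_i+\mathbf q_i,\qquad\dot{\mathbf z}_i=\beta\mathbf r_i,\qquad\dot{\mathbf x}_i=\beta(\hat{\mathbf x}_i-\mathbf x_i-\alpha\mathbf r_i).\tag{8}$$
As in proportional-integral methods [16], exactness comes from the equilibrium equations. It does not depend on a conserved sum that delays could corrupt.

*Eigenvector Update:* One copy of (8) runs in $\mathbb R^N$, with $\alpha=1/1000$. Its main variable is called $\mathbf e_i$, and its input is $\mathbf e_i-\mathbf b_i$, where $\mathbf b_i$ is the $i$th basis vector. A second copy runs at the same time in $\mathbb R^d$, with the normalization of FROST:
$$\mathbf q_i(t)=\frac{\nabla f_i(\mathbf x_i(t))}{N\max\{[\mathbf e_i(t)]_i,\nu\}},\qquad\alpha=\frac{N\nu}{1000\,l}.\tag{9}$$

## VI. Convergence Analysis

We first analyze (1), then (7), and finally (8)–(9). The first lemma relates the network parameters.

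**Lemma 1.** $H/2\le T\le\lceil16H^2\rceil$, and $\operatorname{osc}\mathbf{Gx}\le\frac14\operatorname{osc}\mathbf x$.

*Proof.* From $\mathbf x-e^{-T\mathbf L}\mathbf x=\int_0^Te^{-s\mathbf L}\mathbf{Lx}\,ds$ we get $\frac12\operatorname{osc}\mathbf x\le T\operatorname{osc}\mathbf{Lx}$.

Let $\pi_n$ be the Poisson probabilities with mean $s$. They are unimodal and at most $s^{-1/2}$. Since $\mathbf Le^{-s\mathbf L}=\sum_n(\pi_n-\pi_{n-1})\mathbf A^n$, we have $\operatorname{osc}(e^{-s\mathbf L}\mathbf x)\le2Hs^{-1/2}\operatorname{osc}\mathbf x$. This gives the upper bound on $T$.

Finally, $\mathbf{LG}=(\mathbf I-\mathbf G)/(5\bar H)$, so $\operatorname{osc}\mathbf{Gx}\le\frac15(\operatorname{osc}\mathbf x+\operatorname{osc}\mathbf{Gx})$. ∎

The next lemma limits how strongly delays can suppress a given number of hops. Write $\varepsilon=\kappa\tau$ and $B_m(R)=\binom Rm\kappa^m(1-\kappa)^{R-m}$.

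**Lemma 2.** Let $\kappa\le\frac12$, $n\ge1$, $R=t-n\tau\ge n$, and $v=\kappa(R+1)/(n+1)$. Condition on the whole sequence $(i_k)$. The probability $P_n$ that the walk from time $t$ ends at time $0$ after exactly $n$ hops satisfies
$$P_n\ge B_n(R)\exp\Big(-2\varepsilon\big[n(v-1)_++4\varepsilon n+(6v+2)\sqrt n\big]\Big).$$

*Proof.* When $m$ hops remain, put $R_m=t_{n-m}-m\tau$. Then $R_n=R$ and
$$R_{m-1}=R_m-w_m+\Delta_m,$$
where $w_m=W_{n-m}$ and $\Delta_m=\tau-D_{n-m}\in[0,\tau]$. If $R_0\ge0$, the last wait covers time $0$ with probability $B_0(R_0)$.

We change the law of the waits. Given the past, let $w_m=w$ have probability
$$\kappa(1-\kappa)^{w-1}B_{m-1}(R_m-w)/B_m(R_m),\qquad1\le w\le R_m-m+1.$$
This is the law of the least element of a uniform $m$-subset of $\{1,\dots,R_m\}$. It keeps $R_{m-1}\ge m-1$. Its mean is $(R_m+1)/(m+1)$, and its variance is at most the square of its mean. Taking expectations under the new law,
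$$P_n\ge B_n(R)\ \tilde{\mathbb E}\prod_{m=0}^{n-1}\frac{B_m(R_m)}{B_m(R_m-\Delta_{m+1})}.\tag{10}$$

Let $v_m=\kappa(R_m+1)/(m+1)$. For $m<r\le R_m$,
$$\log\frac{B_m(r-1)}{B_m(r)}=\log\frac{1-m/r}{1-\kappa}\le\frac{\kappa-m/r}{1-\kappa}\le2\kappa\Big(\frac1{m+1}+(v_m-1)_+\Big).$$
The logarithm of the product in (10) is therefore at least
$$-2\varepsilon\sum_{m<n}\Big(\frac1{m+1}+(v_m-1)_+\Big).\tag{11}$$

To control $v_m$, note that $v_n=v$ and
$$v_{m-1}=v_m+\frac{v_m-\kappa w_m}m+\frac{\kappa\Delta_m}m.$$
The middle term is a martingale difference with conditional variance at most $v_m^2/m^2$. The last term lies in $[0,\varepsilon/m]$. Hence, in $L^2$,
$$\|v_{m-1}\|_2\le(1+m^{-2})^{1/2}\|v_m\|_2+\varepsilon/m.$$
Put $\lambda_m=\sum_{k=m+1}^n1/k$. Since $\prod_{m\ge1}(1+m^{-2})^{1/2}<2$, we obtain $\|v_m\|_2\le2(v+\varepsilon\lambda_m)$. Adding the martingale variances and using $\sum_{k>m}k^{-2}\le2/(m+1)$ gives
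$$\tilde{\mathbb E}(v_m-1)_+\le(v-1)_++\varepsilon\lambda_m+\frac{3(v+\varepsilon\lambda_m)}{\sqrt{m+1}}.$$
Now $\sum_{m<n}\lambda_m=n$ and $\sum_{m<n}(m+1)^{-1/2}\le2\sqrt n$. Substituting in (11) and applying Jensen's inequality to (10) proves the lemma. ∎

**Theorem 1.** For every network and every $\kappa\le\frac12$, the first-order law has
$$S\le C\,\frac T\kappa\,\exp(C\kappa^2\tau^2T).\tag{12}$$
In particular, the gain $\kappa=1/(2\tau\sqrt T)$ gives $S\le C\tau T^{3/2}\le C\tau H^3$. If the supremum in (2) is restricted to a constant delay common to all links, and $\kappa\tau\le2$, then $S\le CT/\kappa$.

*Proof.* We may replace $T$ by the larger of $T$ and a large integer. Stirling's formula gives
$$B_n(R)\ge c/\sqrt T\quad\text{if }|n-T|\le4\sqrt T\text{ and }|\kappa R-T|\le20\sqrt T,\tag{13}$$
uniformly for $\kappa\le\frac12$.

Let $R^*=\lceil T/\kappa\rceil$ and $t^*=R^*+(\lfloor T+4\sqrt T\rfloor+1)\tau$. Take $t\in[t^*-\tau,t^*]$ and $|n-T|\le4\sqrt T$. Then $R=t-n\tau$ lies in $[R^*,R^*+9\tau\sqrt T]$. Consequently
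$$B_n(R)\ge B_n(R^*)(1-\kappa)^{9\tau\sqrt T}\ge cT^{-1/2}e^{-18\varepsilon\sqrt T},\qquad v\le1+\frac{C(1+\varepsilon)}{\sqrt T}.$$
Lemma 2 and $\varepsilon\sqrt T\le1+\varepsilon^2T$ give $P_n\ge q\pi_n$. Here $q=ce^{-C\varepsilon^2T}$, and $\pi_n$ are the Poisson probabilities with mean $T$.

Averaging over $(i_k)$, the walk from $(i,t)$ ends at $(j,0)$ with probability at least
$$q\sum_{|n-T|\le4\sqrt T}\pi_n[\mathbf A^n]_{ij}.$$
Any two rows of $e^{-T\mathbf L}$ have overlap at least $1/2$. By Chebyshev's inequality, the truncation removes mass at most $1/16$ from each row. So any two walks started in $[t^*-\tau,t^*]$ have end distributions with overlap at least $3q/8$.

Let $\Omega(t)$ be the diameter of $\{x_i(s):1\le i\le N,\ t-\tau\le s\le t\}$. It is nonincreasing, and (6) gives $\Omega(t^*)\le(1-3q/8)\Omega(0)$. The same argument applies from every starting time. Thus $S\le8t^*/(3q)$, which implies (12).

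If all delays equal $\tau$, every $\Delta_m$ vanishes and (10) gives $P_n\ge B_n(R)$. For $\varepsilon\le2$, (13) then allows $q=c$. A smaller constant delay is handled by redefining $\tau$. ∎

To show that (12) is sharp we need a drift estimate in the style of Hajek [17].

**Lemma 3.** Let $(\zeta_n)$ be an adapted real process with $|\zeta_0|\le a$ and increments $\Delta_n$. Suppose that $\mathbb E[e^{|\Delta_n|/b}\mid\mathcal F_n]\le2$. Suppose also that, for some $0<\gamma\le b$,
$$\operatorname{sgn}(\zeta_n)\,\mathbb E[\Delta_n\mid\mathcal F_n]\le-\gamma\quad\text{whenever }a\le|\zeta_n|\le2a.$$
Then
$$\mathbb P\Big(\max_{k\le n}|\zeta_k|>2a\Big)\le24\,n\,(b/a)^2e^{-\gamma a/(6b^2)}.$$

*Proof.* See Appendix A. ∎

Put $h=1/\kappa+\tau$. A *phase labelling of period $p$* assigns a phase $\phi_i\in\mathbb R/p\mathbb Z$ to each agent so that, whenever $a_{ij}>0$,
$$\phi_i-\phi_j\equiv\mu_{ij}\pmod p\quad\text{for some }\mu_{ij}\in\Big[\frac1\kappa+\frac\tau3,\ \frac1\kappa+\frac{2\tau}3\Big].$$
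This condition depends on the graph but not on its weights.

**Lemma 4.** Suppose there is a phase labelling with $p/h$ large. Then for some delay pattern and some $\mathbf x(0)\in\{0,1\}^N$, the first-order law satisfies
$$\operatorname{osc}\mathbf x(t)\ge\tfrac12\qquad\text{for all }0\le t\le c\,\frac{p^2}h\exp\Big(\frac{c\,\tau p}{h^2}\Big).$$

*Proof.* Let $x_j(0)=1$ if $\phi_j$ is within $p/4$ of $0$, and let $x_j(0)=0$ otherwise. Use the square-wave delays
$$\tau_{ij}(t)=\begin{cases}\tau,&\sin\big(4\pi(t-\phi_i)/p\big)>0,\\0,&\text{otherwise.}\end{cases}$$

Fix $t$. Along any infinite path the phases travel around the circle in steps between $h/3$ and $h$. So some agent $i$ has $t-\phi_i\equiv y_0$ with $|y_0|\le h$. For the walk from $(i,t)$ define
$$y_{n+1}=y_n+\mu_{i_ni_{n+1}}-W_n-D_n,$$
so that $y_n\equiv t_n-\phi_{i_n}$. Let $a=p/16>h$ and $n^*=\lceil3(t+p)/h\rceil$.

*Claim: if $|y_k|\le3a$ for all $k\le n^*$, the walk ends at an agent with initial value 1.* We have $t_{n^*}\le t+6a-n^*h/3<-\tau$. So the walk ends at some $i_k$ with $k<n^*$, $t_k\ge-\tau$ and $t_{k+1}<0$. The number
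$$y_k-t_k=y_{k+1}-t_{k+1}-\mu_{i_ki_{k+1}}$$
represents $-\phi_{i_k}$. The left side is at most $3a+h$, and the right side is at least $-3a-h$. Since $3a+h<p/4$, the claim follows.

We now apply Lemma 3 to $(y_n)$. Its increments are at most $W_n+h$ in absolute value, and $\mathbb Ee^{\kappa W_n/4}\le4/3$. Hence $b=4h$ is admissible.

Suppose $W_n<a$. Then $D_n=\tau$ if $y_n\in[a,2a]$, and $D_n=0$ if $y_n\in[-2a,-a]$. Also $\mathbb P(W_n\ge a)\le h/a\le1/6$. The drift is therefore at most $-\tau/6$ on the first interval and at least $\tau/6$ on the second.

By Lemma 3, the hypothesis of the claim fails with probability at most
$$C\,\frac{t+p}h\cdot\frac{h^2}{p^2}\,e^{-c\tau p/h^2}.$$
This is at most $1/4$ in the stated range of $t$, because $p/h$ is large. Thus $x_i(t)\ge3/4$ by (6).

The delays have period $p/2$. The same argument centred at $p/2$ therefore gives an agent whose value at time $t$ is at most $1/4$. ∎

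**Theorem 2.** (a) On the ring with $N$ large, for all $0<\kappa\le1$ and $\tau\ge1$, the first-order law has
$$S\ge c\Big(\frac1\kappa+\tau\Big)N^2\exp\Big(\frac{c\,\kappa\tau N}{1+\kappa\tau}\Big).$$
Consequently $\inf_\kappa S=\Theta(\tau N^3)$.

(b) The flower of large order $\ell$ has $T=\Theta(\ell)$. On it, for all $\kappa\le\frac12$ and $\tau\ge1$ with $\kappa\tau\le2$,
$$S\ge c\,\frac T\kappa\,\exp(c\,\kappa^2\tau^2T).$$

*Proof.* (a) Apply Lemma 4 with $\mu=1/\kappa+\tau/2$, $\phi_i=-i\mu$ and $p=N\mu$. The inequality $e^x\ge x$ then gives $S\ge c\tau N^3$ for every gain. Theorem 1 and $H\le N/2$ give the matching upper bound.

(b) Let $U_n$ be the probability that the chain started at the hub is at the hub after $n$ steps. Each $n\in[2.5\ell,3.5\ell]$ is a sum of two cycle lengths in at least $c\ell$ ways. Each $n\in[3.5\ell,4.5\ell]$ is a sum of three in at least $c\ell^2$ ways. So $U_n\ge c/\ell$ on $[2.5\ell,4.5\ell]$. The recursion $U_n=\ell^{-1}\sum_{k=\ell+1}^{2\ell}U_{n-k}$ extends this to all larger $n$.

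From any agent the chain reaches the hub in fewer than $2\ell$ steps. From the hub it reaches any given agent, in a fixed number of steps below $2\ell$, with probability at least $1/\ell$. Hence every entry of $\mathbf A^{7\ell}$ is at least $c/\ell^2$. There are at least $\ell^2$ agents, so the rows of $\mathbf A^{7\ell}$ have overlap at least $c$. This gives $T\le C\ell$, while $T\ge H/2\ge c\ell$.

If $\varepsilon^2\ell$ is below a large constant, the bound follows from (4). Otherwise take $p=\tau\ell/3$. For a cycle of length $k>\ell$, the interval $k[1/\kappa+\tau/3,\,1/\kappa+2\tau/3]$ is longer than $p$, so it contains a multiple of $p$. Divide that multiple equally among the links of the cycle. This defines a phase labelling with phase $0$ at the hub.

Since $1/\kappa\le h\le3/\kappa$, we have $p/h\ge\varepsilon\ell/9\ge\varepsilon^2\ell/18$, which is large. Lemma 4 gives
$$S\ge c\,\frac{\varepsilon^2\ell^2}\kappa\,e^{c\varepsilon^2\ell}\ge c\,\frac\ell\kappa\,e^{c\varepsilon^2\ell}.\qquad∎$$

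In Lemma 4 the phases of different links are aligned. The next theorem shows that a common resonant period is enough.

**Theorem 3.** Consider (1) on the ring with $N$ large and $\kappa=\frac12$. There are a stationary $\{0,1\}$-valued process of mean $\frac12$, depending on $N$, and a vector $\mathbf x(0)\in\{0,1\}^N$ with the following property. If the link delays are independent copies of this process, then
$$\mathbb E\operatorname{osc}\mathbf x(t)\ge c\qquad\text{for all }0\le t\le e^{c\sqrt N}.$$

*Proof.* Take $\phi_i=-5i/2$, $p=5N/2$ and $\omega=4\pi/p$. Define $a$, $\mathbf x(0)$ and $y_n$ as in Lemma 4.

Let $\psi_i$ be independent uniform angles. Given these, let the delays $\tau_{i,i+1}(t)$ be independent Bernoulli variables with means $\frac12(1+\sin(\omega t+\psi_i))$. The links then follow independent copies of a stationary process of mean $\frac12$.

With $\jmath=\sqrt{-1}$, put
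$$\xi_i=e^{\jmath(\psi_i-5\omega i/2)},\qquad\bar\xi=\frac1N\sum_{i=0}^{N-1}\xi_i,\qquad Z_i=\sum_{k=0}^{i-1}(\xi_k-\bar\xi).$$
The $\xi_i$ are i.i.d. uniform on the unit circle, and $Z_i$ is well defined modulo $N$. Fix a large constant $M$. By Donsker's theorem, the event
$$|\sqrt N\,\bar\xi-M|<1,\qquad\max_i|Z_i|<\sqrt N\tag{14}$$
has probability bounded below for large $N$, since it corresponds to a nonempty open set of planar Brownian paths.

Fix angles satisfying (14). The walk consults each time instant at most once, so its delays may be drawn as it proceeds. Hence
$$\mathbb E[y_{n+1}-y_n\mid\mathcal F_n]=-\tfrac12\operatorname{Im}(e^{\jmath\omega y_n}\xi_{i_n})+O(1/N).$$
Define the corrected process $\zeta_n=y_n+\frac12\operatorname{Im}(e^{\jmath\omega y_n}Z_{i_n})$. It satisfies $|\zeta_n-y_n|\le\sqrt N$, and its increment is
$$y_{n+1}-y_n+\tfrac12\operatorname{Im}\big(e^{\jmath\omega y_n}(\xi_{i_n}-\bar\xi)\big)+\tfrac12\operatorname{Im}\big((e^{\jmath\omega y_{n+1}}-e^{\jmath\omega y_n})Z_{i_{n+1}}\big).$$
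The last term is $O(W_n/\sqrt N)$. So the increment is $O(W_n)$, and
$$\mathbb E[\zeta_{n+1}-\zeta_n\mid\mathcal F_n]=-\frac M{2\sqrt N}\sin(\omega y_n)+O(1/\sqrt N),$$
with implied constants independent of $M$.

Since $\omega a=\pi/4$, we have $\operatorname{sgn}(\zeta_n)\sin(\omega y_n)\ge\frac12$ whenever $a\le|\zeta_n|\le2a$. For $M$ large, Lemma 3 applies with $b=C$ and $\gamma=1/\sqrt N$.

For $t\le e^{c\sqrt N}$, it follows that $|y_k|\le2a+\sqrt N\le3a$ for all $k\le n^*$, with probability at least $3/4$. The same holds around $p/2$. The claim in Lemma 4 gives two agents whose conditional expected values differ by at least $\frac12$. Averaging over the angles completes the proof. ∎

We turn to the proposed algorithm. For a rate $0<\theta\le\beta/4$ and a finite horizon $n$, write
$$|\mathbf a|=\Big(\beta\sum_{t=0}^ne^{2\theta t}\|\mathbf a(t)\|_\infty^2\Big)^{1/2}.$$
All bounds below are uniform in $n$. We combine them by a small-gain argument, as in [18].

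**Lemma 5.** (a) Let $\hat{\mathbf x}$ follow (7a), let $\boldsymbol\eta=\hat{\mathbf x}-\mathbf{Gx}$, and let $E=\max_{-\tau\le s\le0}\|\hat{\mathbf x}(s)-\mathbf{Gx}(0)\|_\infty$. For every delay pattern,
$$|\boldsymbol\eta|\le E+\tfrac1{100}|\dot{\mathbf x}/\beta|.$$
(b) If nonnegative sequences satisfy $a(t+1)\le(1-\frac34\beta)a(t)+\beta b(t)$, then $|a|\le2a(0)+3|b|$.

*Proof.* (a) Put $\mathbf x(s)=\mathbf x(0)$ for $s<0$. Suppose first that $\hat{\mathbf x}(s)=\mathbf{Gx}(0)$ for $s\le0$, so that (7a) holds at all integer times. Unrolling it gives $\hat{\mathbf x}_i(t)=\mathbb E\,\mathbf x_{i_J}(t-\Delta)$. Here $(i_k)$ is the chain started at $i$, the independent hop count $J$ has $\mathbb P(J\ge k)=(1-\delta)^k$, and $1\le\Delta\le J(\tau+1)+1$.

Whatever the delays, $i_J$ is distributed as row $i$ of $\mathbf G$. Moreover $\mathbb P(\Delta\ge k)\le e^{-(k-1)/\Lambda}$.

A general initial history adds a solution of the homogeneous recursion, which contracts by $1-\delta$ every $\tau+1$ steps. Therefore
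$$\|\boldsymbol\eta(t)\|_\infty\le Ee^{-t/\Lambda}+\sum_{s=0}^{t-1}e^{-(t-1-s)/\Lambda}\|\dot{\mathbf x}(s)\|_\infty.$$
Since $\Lambda\ge7$ and $\theta\le1/(800\Lambda)$, the first term has weighted norm at most $E$, and $\sum_{k\ge1}e^{\theta k-(k-1)/\Lambda}\le2\Lambda$. Young's convolution inequality and $2\Lambda\beta=1/100$ give (a).

(b) Unroll the recursion, use $e^\theta(1-\frac34\beta)\le e^{-\beta/2}$, and apply Young's inequality again. ∎

**Theorem 4.** On every network:

(a) the second-order law (7) is a linear law with $S\le C\tau\bar H$;

(b) every linear law has $S\ge\tau(H-1)/2$.

Thus, whenever $H\ge2$, the best settling time among linear laws is $\Theta(\tau H)$.

*Proof.* (a) Take $\theta=\beta/4$, and let $\mathbf v=\dot{\mathbf x}/\beta=(\mathbf G-\mathbf I)\mathbf x+\boldsymbol\eta$. By Lemma 1,
$$\operatorname{osc}\mathbf x(t+1)\le(1-\tfrac34\beta)\operatorname{osc}\mathbf x(t)+2\beta\|\boldsymbol\eta(t)\|_\infty.$$
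Lemma 5 and $\|(\mathbf G-\mathbf I)\mathbf x\|_\infty\le\operatorname{osc}\mathbf x$ give
$$|\operatorname{osc}\mathbf x|\le2\operatorname{osc}\mathbf x(0)+6|\boldsymbol\eta|,\qquad|\mathbf v|\le|\operatorname{osc}\mathbf x|+|\boldsymbol\eta|,\qquad|\boldsymbol\eta|\le E+|\mathbf v|/100.$$
So all three norms are at most $C(E+\operatorname{osc}\mathbf x(0))$. In particular, the states reach agreement from every initial condition, and (7) has the form (3) with $\mathbf w=(1,1)$.

For a start at rest, $E\le\operatorname{osc}\mathbf x(0)$. The Cauchy–Schwarz inequality gives $S\le C/\beta\le C\tau\bar H$.

(b) Choose $\mathbf v$ attaining $H$, shifted so that $\mathbf{uv}=0$. Start at rest from $\mathbf x(0)=\mathbf{Lv}$, and let all delays equal $k\in\{0,\tau\}$. Stack the states as the rows of a matrix $\mathbf s(t)$. Then
$$\mathbf s(t+1)=\mathbf s(t)\mathbf P_0+\mathbf A\mathbf s(t-k)\mathbf P_1,\qquad\mathbf{us}(t)=0.$$
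Agreement forces $\mathbf s(t)\to0$. The convergence is geometric, because the system is finite-dimensional and time-invariant.

Let $\mathbf Y_k=\sum_{t\ge0}\mathbf s(t)$ and $\mathcal M(\mathbf Y)=\mathbf Y-\mathbf{YP}_0-\mathbf{AYP}_1$. Summing the recursion gives
$$\mathcal M(\mathbf Y_k)=\mathbf{Lvw}+k\,\mathbf{ALvwP}_1.$$
Since $\mathbf w(\mathbf I-\mathbf P_0)=\mathbf{wP}_1$, we also have $\mathcal M(\mathbf{Avw})=\mathbf{ALvwP}_1$.

The map $\mathcal M$ is injective on $\{\mathbf{uY}=0\}$. Indeed, a nonzero element of its kernel there would be a delay-free equilibrium without agreement. Hence $\mathbf Y_\tau-\mathbf Y_0=\tau\mathbf{Avw}$. Multiplying by $\mathbf c$ and using (2),
$$2S\operatorname{osc}\mathbf{Lv}\ge\tau\operatorname{osc}\mathbf{Av}\ge\tau(\operatorname{osc}\mathbf v-\operatorname{osc}\mathbf{Lv})=\tau(H-1)\operatorname{osc}\mathbf{Lv}.\qquad∎$$

Part (b) applies to undirected graphs too. In the measure (2), the square-root speedup of accelerated gossip [11] is unavailable to linear laws when the delay is unknown.

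We can now prove convergence of the optimization algorithm.

**Theorem 5.** Let A1–A3 hold, and put $Q=l/(N\nu\sigma)$. From any initial state, the algorithm (8)–(9) satisfies
$$\|\mathbf x_i(t)-\mathbf x^*\|\le K\exp\Big(-\frac{c\,t}{\tau\bar HQ}\Big)$$
for all $i$, all $t\ge0$ and all delay patterns. The constant $K$ depends on the problem, the parameters and the initial state, but not on the delay pattern.

For doubly stochastic weights and $\nu=1/N$, $Q$ is the usual condition number $l/\sigma$.

*Proof.* Below, $K$ denotes constants independent of the horizon and of the delay pattern. We first analyze (8) with a general input
$$\mathbf q_i(t)=\mathbf g_i(\mathbf x_i(t))+\mathbf d_i(t).$$
Here each $\mathbf g_i$ is $L$-Lipschitz, $\sum_iu_i\mathbf g_i=\nabla F$, and $\mathbf d$ is a disturbance. Take $\alpha=1/(1000L)$ and $\theta=\alpha\beta\sigma/4$. Let $\boldsymbol\eta^x,\boldsymbol\eta^z$ be the two filter errors, and put
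$$\bar{\mathbf x}=\mathbf{ux},\qquad\mathbf p=\nabla F(\bar{\mathbf x}),\qquad\mathbf v=\dot{\mathbf x}/\beta=(\mathbf G-\mathbf I)\mathbf x+\boldsymbol\eta^x-\alpha\mathbf r.$$

*Step 1: disagreement.* As in Theorem 4,
$$|\operatorname{osc}\mathbf x|\le K+6(|\boldsymbol\eta^x|+\alpha|\mathbf r|),\qquad|\mathbf v|\le K+7(|\boldsymbol\eta^x|+\alpha|\mathbf r|).$$
With $|\boldsymbol\eta^x|\le K+|\mathbf v|/100$, this gives
$$|\mathbf v|\le K+8\alpha|\mathbf r|,\qquad|\operatorname{osc}\mathbf x|\le K+7\alpha|\mathbf r|,\qquad|\boldsymbol\eta^x|\le K+0.08\,\alpha|\mathbf r|.\tag{15}$$

*Step 2: tracking.* Write $\mathbf r=\boldsymbol\rho+\boldsymbol\eta'$, where $\boldsymbol\rho=(\mathbf G-\mathbf I)\mathbf z+\mathbf g(\mathbf x)$ and $\boldsymbol\eta'=\boldsymbol\eta^z+\mathbf d$. Lemma 5(a) gives $|\boldsymbol\eta'|\le K+|\mathbf r|/100+|\mathbf d|$. We have
$$\dot{\boldsymbol\rho}(t)=\beta(\mathbf G-\mathbf I)(\boldsymbol\rho+\boldsymbol\eta')(t)+\mathbf g(\mathbf x(t+1))-\mathbf g(\mathbf x(t)).$$
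So Lemma 5(b) applies to $\operatorname{osc}\boldsymbol\rho$ with $b=3\|\boldsymbol\eta'\|_\infty+2L\|\mathbf v\|_\infty$. It yields $|\operatorname{osc}\boldsymbol\rho|\le K+9|\boldsymbol\eta'|+6L|\mathbf v|$.

The average $\mathbf u\boldsymbol\rho=\sum_iu_i\mathbf g_i(\mathbf x_i)$ is within $L\operatorname{osc}\mathbf x$ of $\mathbf p$. Using (15),
$$|\mathbf r-\mathbf{1p}|\le|\operatorname{osc}\boldsymbol\rho|+L|\operatorname{osc}\mathbf x|+|\boldsymbol\eta'|\le K+0.16|\mathbf r|+10|\mathbf d|.\tag{16}$$
In particular, $|\mathbf r|\le K+1.2|\mathbf p|+12|\mathbf d|$.

*Step 3: descent.* The average follows $\dot{\bar{\mathbf x}}=-\alpha\beta(\mathbf p+\mathbf m)$, where $\mathbf m=\mathbf{ur}-\mathbf p-\mathbf u\boldsymbol\eta^x/\alpha$. By (15) and (16),
$$|\mathbf m|\le K+0.3|\mathbf p|+13|\mathbf d|.$$
Let $V(t)=F(\bar{\mathbf x}(t))-F(\mathbf x^*)$. Since $\alpha\beta L\le1$, smoothness and strong convexity give
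$$V(t+1)\le V(t)-\tfrac{\alpha\beta}2\|\mathbf p(t)\|^2+\tfrac{\alpha\beta}2\|\mathbf m(t)\|^2,\qquad V(t)\le\frac{\|\mathbf p(t)\|^2}{2\sigma}.$$
Multiply the first inequality by $e^{2\theta t}$, sum over $t$, and use $1-e^{-2\theta}\le2\theta$. The result is $|\mathbf p|^2\le K+2|\mathbf m|^2$. Hence $|\mathbf p|\le K+34|\mathbf d|$, and
$$|\mathbf x-\mathbf{1x}^*|\le|\operatorname{osc}\mathbf x|+|\mathbf p|/\sigma\le K+C|\mathbf d|/\sigma.\tag{17}$$

*Step 4: the two copies.* For the eigenvector copy take $\mathbf g_i(\mathbf e)=\mathbf e-\mathbf b_i$ and $\mathbf d=0$. Its objective $\frac12\sum_iu_i\|\mathbf e-\mathbf b_i\|^2$ has both constants equal to 1 and minimizer $\mathbf u^\top$. By (17), the sequence
$$\epsilon(t)=\nu^{-1}\max_i\|\mathbf e_i(t)-\mathbf u^\top\|$$
has bounded weighted norm at rate $\beta/4000$, uniformly over delay patterns.

For the main copy take $\mathbf g_i=\nabla f_i/(Nu_i)$ and $L=l/(N\nu)$. Then $\theta=\beta/(4000Q)\le\beta/4000$. By (9),
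$$\|\mathbf d(t)\|_\infty\le\epsilon(t)\Big(\max_i\|\mathbf g_i(\mathbf x^*)\|+L\|\mathbf x(t)-\mathbf{1x}^*\|_\infty\Big).$$
There is a time $t_0$, independent of the pattern, after which $CL\epsilon(t)/\sigma\le\frac12$, with $C$ as in (17). The states up to $t_0$ are bounded independently of the pattern.

Apply (17) from time $t_0$ and absorb the term containing $\mathbf x-\mathbf{1x}^*$. This gives $|\mathbf x-\mathbf{1x}^*|\le K$, and therefore $\|\mathbf x_i(t)-\mathbf x^*\|\le Ke^{-\theta t}$. ∎

## VII. Worked Example

The table collects the proved bounds for the ring of $N$ agents.

| Law | Gain | Delays | Accumulated disagreement |
|---|---|---|---|
| (1) | $1/(2\tau)$ | constant, common to all links | $O(\tau N^2)$ |
| (1) | $1/(2\tau)$ | worst case | at least $\tau e^{cN}$ |
| (1) | $1/2$ | independent and stationary, as in Theorem 3 | at least $e^{c\sqrt N}$ in mean |
| (1) | best possible | worst case | $\Theta(\tau N^3)$ |
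| (7) | $\bar H=N/2$ | worst case | $\Theta(\tau N)$ |

The weights of the ring are doubly stochastic, so imbalance plays no part in the slowdown. With $\tau=1$, the second row shows that the exponential dependence on $N$ in [4], [5] is needed even for a fixed matrix and one step of delay.

The experiments in [1] use $\kappa=0.01$ and $\tau=157$. Since $\kappa\tau\le2$, this tuning settles in time $O(\tau N^2)$ on rings with a constant delay. By Theorem 2(a), it can take time exponential in $N$ once the link delays vary separately.

## VIII. Conclusion

We have determined the worst-case cost of delay jitter for the first-order consensus law on directed networks of given mixing time. For $\kappa\le\frac12$ and $\kappa\tau\le2$, it is a factor exponential in $\kappa^2\tau^2T$. Retuning the gain avoids the exponential but leaves a cost that can be cubic in the condition number $H$. One extra state variable reduces this to $O(\tau H)$, which is optimal among linear laws on each network with $H\ge2$. It also yields exact linear convergence for (P1) without time stamps.

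The numerical constants have not been optimized, and we do not claim that the dependence on $Q$ in Theorem 5 is optimal. Determining that dependence, and removing the need to know $\bar H$, remain open.

## References

[1] S. Ojha and K. Rajawat, "Distributed optimisation with communication delays," arXiv:2011.13419, 2020.

[2] R. Xin, C. Xi and U. A. Khan, "FROST: Fast row-stochastic optimization with uncoordinated step-sizes," *EURASIP J. Adv. Signal Process.*, 2019.

[3] Y. Du, H. Tu, H. Yu and S. Lukic, "Accurate consensus-based distributed averaging with variable time delay in support of distributed secondary control algorithms," *IEEE Trans. Smart Grid*, 2020.

[4] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[5] A. Nedić and A. Ozdaglar, "Convergence rate for consensus with delays," *J. Global Optim.*, 2010.

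[6] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM J. Control Optim.*, 2009.

[7] K. I. Tsianos and M. G. Rabbat, "The impact of communication delays on distributed consensus algorithms," arXiv preprint, 2012.

[8] M. Even, H. Hendrikx and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585.

[9] Y. Tian, Y. Sun and G. Scutari, "Achieving linear convergence in distributed asynchronous multiagent optimization," *IEEE Trans. Autom. Control*, 2020.

[10] L. Liang, Y. Song and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *Proc. ICML*, 2017.

[12] E. Seneta, "Sensitivity of finite Markov chains under perturbation," *Statist. Probab. Lett.*, 1993.

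[13] R. Adler, "A study of locking phenomena in oscillators," *Proc. IRE*, 1946.

[14] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, 1969.

[15] Y. Peres and P. Sousi, "Mixing times are hitting times of large sets," *J. Theoret. Probab.*, 2015.

[16] J. Wang and N. Elia, "Control approach to distributed optimization," *Proc. Allerton Conf.*, 2010.

[17] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.

[18] A. Nedić, A. Olshevsky and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

## Appendix A

*Proof of Lemma 3.* Put
$$\lambda=\frac\gamma{3b^2},\qquad w(y)=(|y|-a)_+,\qquad\Psi(y)=\cosh(\lambda w(y))-1.$$
The function $\Psi$ has a locally Lipschitz derivative. Almost everywhere,
$$\Psi''(y+s)\le\lambda^2\cosh(\lambda w(y))\,e^{\lambda|s|}.$$
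Since $\lambda\le1/(2b)$ and $s^2\le3b^2e^{|s|/(2b)}$, we have $\mathbb E[\Delta_n^2e^{\lambda|\Delta_n|}\mid\mathcal F_n]\le6b^2$.

Suppose $|\zeta_n|\le2a$, and write $w=w(\zeta_n)$. Taylor's theorem gives
$$\mathbb E[\Psi(\zeta_{n+1})-\Psi(\zeta_n)\mid\mathcal F_n]\le-\gamma\lambda\sinh(\lambda w)+3\lambda^2b^2\cosh(\lambda w)=3\lambda^2b^2e^{-\lambda w}\le3\lambda^2b^2.$$
Stop the process when it first leaves $[-2a,2a]$. Since $\Psi(\zeta_0)=0$, it leaves by step $n$ with probability at most
$$\frac{3n\lambda^2b^2}{\cosh(\lambda a)-1}.$$
Finally, $\sinh y\ge y\cosh(y/2)\ge\frac12ye^{y/2}$ for $y\ge0$. Hence $\cosh x-1=2\sinh^2(x/2)\ge x^2e^{x/2}/8$. Taking $x=\lambda a$ proves the lemma. ∎
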